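\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=15.2cm,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\arabic*),leftmargin=2em}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\arabic*.,leftmargin=2em}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\df}{def}

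\title{Thin Collars\\[4pt]\large The Critical Radius for Lossless Gluing of Vietoris--Rips Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far must the pieces of a point cloud overlap if its persistent homology is to be glued from them? Melodia showed that it suffices to enlarge the parts of a partition by collars whose radius is the freezing scale \(T\), and found in experiments that half this radius often does as well. We determine the optimal radius. Consider the finite subsets of \(\R^d\) for which the convex hull of every Vietoris--Rips simplex at scale \(T\) stays within \(\eps\) of the set. Collars of radius \(\rho\) glue without loss in the degrees up to \(q\geq1\), for all such sets and all partitions, if and only if \(\rho\geq\min\{T,\,T\sqrt{k/(2k+2)}+\eps\}\), where \(k=\min\{q,d\}\). For partitions into \(m\geq3\) parts and \(\eps\leq T/8\) the same holds with \(k=\min\{q,d,m-2\}\). Two parts need only a radius of order \(\eps\), however large \(T\) is. Below the threshold the transfer discrepancy can be infinite. On every fine sample of a manifold at a small scale we determine the worst truncated discrepancy, up to the error of the tangent approximation. Finally, convex parts lower \(k\) by exactly one in the limit \(\eps\to0\), so that even Voronoi partitions can need collars proportional to \(T\).

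\medskip\noindent\textbf{Keywords.} Kan extensions, persistent homology, Vietoris--Rips complexes, Jung's theorem
\end{abstract}

\section{Introduction}
A large point cloud is often handled in pieces. One cuts it into parts, enlarges each part by a collar, builds a Vietoris--Rips complex on each enlarged part and glues the results. The points in the overlaps are processed more than once, so one wants the collars to be thin.

In the framework of \citet{melodia} this construction is a change of task. The glued chain complex is a left Kan extension, and the transfer discrepancy compares its persistent homology, frozen at a scale \(T\), with that of the whole cloud. Corollary~5.9 of that paper shows that collars of radius \(T\) make the discrepancy vanish. The reason is the \(T\)-Lebesgue condition, which says that every simplex lies in one of the collars. Smaller radii are examined there only by experiment (Section~7.2, H6). At the radius \(T/2\) the condition held in \(13\) of \(400\) runs, yet the gluing was lossless in \(266\). This leaves two questions: what is the smallest radius that always works, and why does gluing survive when simplices are missing?

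Two points at distance \(T\) show that some information about the cloud is needed. We use a single number, the convexity defect \(\eps\), which bounds the distance from the convex hull of a simplex to the cloud. It is small for a fine sample of a convex body, and for a fine sample of a manifold at a small scale. The critical radius turns out to be
\[
\min\{T,\ \vt_kT+\eps\},\qquad \vt_k=\sqrt{\frac{k}{2k+2}},
\]
where \(\vt_k\) is the circumradius of the regular \(k\)-simplex with unit edges. Thus loops need \(T/2+\eps\), voids need \(T/\sqrt3+\eps\), and no degree needs more than \(T/\sqrt2+\eps\).

We prove four results.
\begin{enumerate}
\item \textbf{The critical radius.} For the degrees up to \(q\geq1\) in \(\R^d\) the formula holds with \(k=\min\{q,d\}\), for all \(T\) and \(\eps\). At every smaller radius some sample of a ball has a partition with infinite discrepancy (Theorem~\ref{thm:main}).
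\item \textbf{The number of parts.} For \(m\geq3\) parts and \(\eps\leq T/8\) the formula holds with \(k=\min\{q,d,m-2\}\). For two parts the radius \((2+\sqrt2)\eps\) suffices in all degrees and dimensions (Theorems~\ref{thm:parts} and~\ref{thm:main}). The Lebesgue condition, even on the \((q+1)\)-skeleton, requires the index \(\min\{q+1,d,m-1\}\), so it cannot account for these radii (Remark~\ref{rem:limits}).
\item \textbf{The failure below the threshold.} Once \(\rho\geq(2+\sqrt2)\eps\), gluing keeps every bar of the cloud and can only add spurious ones (Theorem~\ref{thm:degree}). On each fine sample of a manifold at a small scale, the worst partition has a truncated discrepancy close to \(\frac12\max\{T-\rho/\vt_k,0\}\), where \(k\) is now formed with the intrinsic dimension (Theorem~\ref{thm:flat}).
\item \textbf{Convex parts.} If the parts are themselves fine samples of convex sets, the critical ratio \(\rho/T\) tends to \(\vt_{k-1}\) as \(\eps\to0\). The lower bound holds for Voronoi partitions (Theorem~\ref{thm:convex}).
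\end{enumerate}

Distributed persistence usually starts from subcomplexes that cover the whole complex \citep{lipsky,goldfarb,torras,yoon}. The missing simplices are the subject of \citet{adamaszek}, who treat metric gluings, and of \citet{chacholski}, whose work is the closest to ours after that of Melodia. For two subsets they give conditions on the links of the missing simplices under which the union of the two complexes has the homotopy type of the whole. Our question is which radius works for every partition, with any number of parts. The constants \(\vt_k\) come from the theorem of \citet{jung}. They also govern the comparison of Rips and \v{C}ech complexes \citep{desilva}, and they enter quantitative versions of the reconstruction theorem of \citet{latschev}, such as that of \citet{oudot}. Those results concern the whole complex and involve no cover.

Part of the method is borrowed. Convexity defects are due to \citet{attali}, and so is the idea of cancelling the simplices with a given smallest enclosing ball against a sample point near its centre. Lemma~\ref{lem:cancel} is a version of their collapse. The bookkeeping is that of discrete Morse theory \citep{forman,bauer}, and we use two standard nerve theorems. The new parts are the thresholds, the arguments that bring in the number and the convexity of the parts, and the three lower bound constructions.

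\section{Collars and the Glued Complex}
\textbf{Conventions.} Homology has coefficients in a fixed field, balls \(B(x,r)\) are closed and Euclidean, and \(T,\rho,\eps>0\). A subset of \(\Omega\) is \(\eps\)-dense if every point of \(\Omega\) is within \(\eps\) of it. For a finite \(X\subseteq\R^d\) the complex \(\VR_t(X)\) consists of the nonempty subsets of diameter at most \(t\). The frozen persistent homology \(\PH^T_n(X)\) is the persistence module \(t\mapsto H_n(\VR_{\min\{t,T\}}(X))\), and \(d_I\) is the interleaving distance. We put \(\vt_{-1}=\vt_0=0\).

For \(k\geq1\) a \textbf{regular frame} consists of unit vectors \(u_0,\ldots,u_k\) with \(\ip{u_i}{u_j}=-1/k\) for \(i\neq j\). They span a \(k\)-dimensional space and sum to zero, so
\begin{equation}\label{eq:frame}
\text{for every }x\text{ there is an }i\text{ with }\ip{x}{u_i}\leq0.
\end{equation}
The points \(ru_i\) form a regular simplex with circumradius \(r\) and edge length \(r/\vt_k\). The facet opposite \(ru_j\) has centre \(-ru_j/k\) and circumradius \(r\sqrt{1-k^{-2}}\).

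\medskip\noindent\textbf{The Extension.} Let \(P_1,\ldots,P_m\) be a partition of a finite set \(P\subseteq\R^d\), with empty parts allowed. The \textbf{collars} of radius \(\rho\) are the sets \(U_i=\{x\in P\mid\dist(x,P_i)\leq\rho\}\). The chain-level Kan extension of \citet[Section~5]{melodia} is the colimit of the chain complexes of the \(U_i\) and of their pairwise intersections. This colimit identifies the copies of a simplex in all collars that contain it. At a scale \(t\leq T\) it is therefore the chain complex of the \textbf{glued complex}
\[
K_t=\bigcup_{i=1}^m\VR_t(U_i)\subseteq\VR_t(P).
\]
Let \(L_n\) be the module \(t\mapsto H_n(K_{\min\{t,T\}})\), and let \(\chi_n:L_n\to\PH^T_n(P)\), with components \(\chi_{n,t}\), be induced by the inclusion. The gluing is \textbf{lossless} in degree \(n\) if \(\chi_n\) is an isomorphism. A simplex of diameter at most \(\rho\) lies in the collar of the part of any of its vertices, so
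\begin{equation}\label{eq:small}
K_t=\VR_t(P)\qquad(t\leq\rho).
\end{equation}

The \textbf{discrepancy} in degree \(n\) is \(d_I(L_n,\PH^T_n(P))\). It vanishes for a lossless gluing. It is infinite if the two modules have different dimensions at \(T\), because both are constant from \(T\) on \citep[Lemma~5.5]{melodia}. The \textbf{truncated discrepancy} is the interleaving distance after both modules have been set to zero at the scales \(t\geq T\).

\begin{definition}
The \textbf{convexity defect} \(\df_T(X)\) of a finite set \(X\subseteq\R^d\) is the maximum of \(\dist(y,X)\) over all \(y\in\conv\sigma\) and \(\sigma\in\VR_T(X)\), with \(\df_T(\varnothing)=0\).
\end{definition}

An \(\eps\)-dense subset of a convex set has defect at most \(\eps\) at every scale. On a curved space, density alone does not allow thinner collars.

\begin{example}\label{ex:circle}
Let \(P\) consist of \(3N\) equally spaced points of the unit circle. For \(T<\sqrt3\) every simplex lies in a minor arc with chord at most \(T\), so \(\df_T(P)\leq1-\sqrt{1-T^2/4}+\pi/(3N)\). For \(120\) points and \(T=0.65\), the noise-free version of the circle in Melodia's experiments, this is less than \(0.081\).

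Now let \(T=\sqrt3\), let the parts be single points, and let \(\rho<T\) be at least the distance between neighbours. Each collar lies in an arc of angle less than \(4\pi/3\). Hence each simplex of \(K_T\) lies in an arc of angle at most \(2\pi/3\), and its convex hull misses the origin. So the polygon through \(P\) does not bound in \(K_T\). In \(\VR_T(P)\) it is homologous to the boundary of an equilateral triangle, and it bounds. At this scale the full radius \(T\) is needed for arbitrarily large \(N\).
\end{example}

For a finite nonempty \(\sigma\subseteq\R^d\) let \(B_\sigma=B(c_\sigma,r_\sigma)\) be its unique smallest enclosing ball. We call \(r_\sigma\) the \textbf{radius} of \(\sigma\). The following facts are classical.

\begin{lemma}\label{lem:euclid}
Let \(\sigma\subseteq\R^d\) be a set of \(n+1\) points.
\begin{enumerate}
\item \textbf{The Ball.} The centre \(c_\sigma\) lies in the convex hull of the points of \(\sigma\) on \(\partial B_\sigma\). Adding or removing an interior point of \(B_\sigma\) does not change the ball. If \(\varnothing\neq\tau\subseteq\sigma\), then \(B_\tau=B_\sigma\) or \(r_\tau<r_\sigma\).
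\item \textbf{Jung's Inequality.} If \(y\) is a convex combination of at most \(j+1\) points of \(\sigma\cap\partial B_\sigma\), then \(r_\sigma^2\leq|y-c_\sigma|^2+\vt_j^2(\diam\sigma)^2\). In particular \(r_\sigma\leq\vt_{\min\{n,d\}}\diam\sigma\leq\diam\sigma/\sqrt2\).
\item \textbf{Depth of the Centre.} If \(\sigma\subseteq B(w,t)\), then \(|w-c_\sigma|^2\leq t^2-r_\sigma^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
An enclosing ball is the smallest one iff its centre lies in the convex hull of the points on its boundary. Together with uniqueness this gives (1). For a convex combination \(y=\sum\lambda_vv\) and any point \(w\),
\[
\sum_v\lambda_v|v-w|^2=|y-w|^2+\tfrac12\sum_{v,v'}\lambda_v\lambda_{v'}|v-v'|^2.
\]
With at most \(j+1\) nonzero weights the last term is at most \(\frac12(1-\sum\lambda_v^2)(\diam\sigma)^2\leq\vt_j^2(\diam\sigma)^2\). Taking \(w=c_\sigma\) gives the first claim of (2), and the second follows for \(y=c_\sigma\) by Carath\'eodory's theorem. If the weights represent \(c_\sigma\) by boundary points, the last term equals \(r_\sigma^2\), which gives (3).
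\end{proof}

We compute relative homology by sorting simplices into families. To \textbf{toggle} a vertex \(z\) in a simplex is to add it if it is absent and to remove it if it is present.

\begin{lemma}\label{lem:label}
Let \(X\subseteq Y\) be finite simplicial complexes. Give each simplex of \(Y\setminus X\) a label in a poset, monotonically under inclusion. Let \(E_\ell\) be the chain complex spanned by the simplices with label \(\ell\), in which the boundary omits all faces that do not have this label.
\begin{enumerate}
\item \textbf{Assembly.} If \(H_n(E_\ell)=0\) for every \(\ell\), then \(H_n(Y,X)=0\).
\item \textbf{Toggling.} If toggling some vertex \(z\) preserves the family of simplices with label \(\ell\), then \(H_*(E_\ell)=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the families to \(X\) along a linear extension of the poset gives a filtration by subcomplexes with quotients \(E_\ell\), which proves (1). In the augmented chain complex of the full simplex, the cone operator \(h\) with apex \(z\) satisfies \(\partial h+h\partial=\mathrm{id}\). Under the hypothesis of (2) it commutes with the coordinate projection onto \(E_\ell\), so it contracts \(E_\ell\).
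\end{proof}

By Lemma~\ref{lem:euclid}(1) we may label \(\sigma\) by \(B_\sigma\), where one ball precedes another if its radius is strictly smaller.

\section{Sufficient Radii}
We compare both \(K_t\) and \(\VR_t(P)\) with a smaller complex that does not depend on the partition. For a finite set \(W\) and \(0\leq R\leq\infty\) put
\[
Z^R_t(W)=\{\sigma\in\VR_t(W)\mid r_\sigma\leq R\}.
\]
For \(t\geq2R\) this is the \v{C}ech complex \(\check C_R(W)\), the nerve of the balls of radius \(R\) around \(W\).

\begin{lemma}\label{lem:cancel}
Let \(\eps\leq R_1\leq R_2\leq\infty\), and suppose that \(\dist(c_\sigma,W)\leq\eps\) for every \(\sigma\in\VR_t(W)\) with \(r_\sigma>R_1\). Then the inclusion \(Z^{R_1}_t(W)\subseteq Z^{R_2}_t(W)\) induces an isomorphism in homology, provided that
\[
R_2+\eps\leq t\qquad\text{or}\qquad R_1\geq(1+\sqrt2)\eps\qquad\text{or}\qquad t\geq(2+\sqrt2)\eps.
\]
\end{lemma}

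\begin{proof}
Label the simplices by their balls, and let \(B(c,r)\) be a label. We have \(R_1<r\leq R_2\) and \(\sqrt2\,r\leq t\), so each of the three conditions gives \(r+\eps\leq t\). Choose \(z\in W\) within \(\eps\) of \(c\). It is an interior point of the ball, and it is within \(t\) of every point of the ball. So toggling \(z\) preserves the family, and Lemma~\ref{lem:label} applies.
\end{proof}

For the rest of this section let \(\df_T(P)\leq\eps\leq\rho\) and \(0\leq t\leq T\). Here and later we write
\[
R=\rho-\eps,\qquad Z_t=Z^R_t(P).
\]
For \(\sigma\in Z_t\) some \(z\in P\) is within \(\eps\) of \(c_\sigma\), and \(\sigma\) lies in the collar of the part of \(z\). Hence
\begin{equation}\label{eq:sandwich}
Z_t\subseteq K_t\subseteq\VR_t(P).
\end{equation}

\begin{theorem}\label{thm:degree}
The following hold for every partition of \(P\) and every \(n\geq0\).
\begin{enumerate}
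\item \textbf{Splitting.} If \(\rho\geq(2+\sqrt2)\eps\), then \(\chi_n\) has a right inverse, so \(L_n\cong\PH^T_n(P)\oplus\ker\chi_n\). Moreover \(\ker\chi_{n,t}\cong H_n(K_t,Z_t)\), naturally in \(t\).
\item \textbf{Degree and Dimension.} If \(\rho\geq\max\{2\eps,\ \vt_{\min\{n,d\}}t+\eps\}\), then \(\chi_{n,t}\) is an isomorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{The Splitting.} In (1) we have \(R\geq(1+\sqrt2)\eps\). By Lemma~\ref{lem:cancel} the composite inclusion in \eqref{eq:sandwich} is a homology isomorphism at every scale. This gives the right inverse, and it identifies \(\ker\chi_{n,t}\) with the cokernel of \(H_n(Z_t)\to H_n(K_t)\). Since this map is injective in all degrees, its cokernel is \(H_n(K_t,Z_t)\).
\item \textbf{The \v{C}ech Complex Injects.} In (2) we may assume \(t>\rho\geq2\eps\), by \eqref{eq:small}. Let \(N\) be the union of the balls of radius \(\eps\) around \(P\). It contains \(\conv\sigma\) for every \(\sigma\in\VR_t(P)\), so the inclusion of \(P\) extends affinely to a map \(f:|\VR_t(P)|\to N\).

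We use the following nerve theorem \citep{bkrr}. Given finitely many closed convex sets in \(\R^d\) and a point in each nonempty intersection, the piecewise affine map from the barycentric subdivision of the nerve to the union that sends the barycentres to these points is a homotopy equivalence. For the balls and the points \(c_\sigma\) we obtain a homotopy equivalence \(g:|\check C_\eps(P)|\to N\). Both \(f\) and \(g\) map each simplex \(\sigma\) of \(\check C_\eps(P)\) into \(\conv\sigma\subseteq N\), so they are linearly homotopic on \(|\check C_\eps(P)|\). Thus \(\check C_\eps(P)\subseteq\VR_t(P)\) is injective in homology.
\item \textbf{Equal Skeleta.} Since \(\eps\leq R\) and \(R+\eps<t\), Lemma~\ref{lem:cancel} shows that \(\check C_\eps(P)\subseteq Z_t\) is a homology isomorphism. So the composite
\[
H_n(Z_t)\to H_n(K_t)\to H_n(\VR_t(P))
\]
is injective. By Jung's inequality the three complexes have the same \(n\)-skeleton, so both maps are surjective. Hence both are isomorphisms.\qedhere
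\end{steps}
\end{proof}

To bring in the number of parts we work inside the simplices of \(\VR_t(P)\). A \textbf{block} is a nonempty intersection \(W\) of one or more maximal simplices of \(\VR_t(P)\), and \(K_t|W\) denotes the subcomplex of \(K_t\) induced on \(W\).

\begin{lemma}\label{lem:blocks}
Let there be \(m\geq2\) parts, let \(\delta\geq\eps\), and suppose that \(R\geq(1+\sqrt2)\eps\) and \(R^2\geq2\delta t\).
\begin{enumerate}
\item \textbf{Centres.} If \(W\) is a block, \(\sigma\subseteq W\) and \(r_\sigma>R\), then \(P\cap B(c_\sigma,\delta)\subseteq W\).
\item \textbf{Low Degrees Suffice.} If \(H_n(K_t|W,Z^R_t(W))=0\) for all blocks \(W\) and all \(n\leq m-2\), then \(\chi_{n,t}\) is an isomorphism for every \(n\).
\end{enumerate}
\end{lemma}

\begin{proof}
~\begin{steps}
\item \textbf{Centres.} Let \(M\supseteq W\) be a maximal simplex. By Lemma~\ref{lem:euclid}(3) every \(w\in M\) satisfies
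\[
|w-c_\sigma|\leq\sqrt{t^2-R^2}\leq t-R^2/(2t)\leq t-\delta.
\]
So a point of \(P\cap B(c_\sigma,\delta)\) is within \(t\) of all of \(M\), and it belongs to \(M\) by maximality.
\item \textbf{Blocks Stay Acyclic.} By (1), Lemma~\ref{lem:cancel} applies to \(W\). It shows that \(Z^R_t(W)\) has the homology of the full simplex \(\VR_t(W)\). By hypothesis the reduced homology of \(K_t|W\) therefore vanishes in the degrees \(n\leq m-2\). On the other hand, \(K_t|W\) is the union of the full simplices on the \(m\) sets \(W\cap U_i\). By the nerve theorem for covers by subcomplexes with contractible nonempty intersections \citep[Theorem~10.6]{bjorner}, it is homotopy equivalent to a complex with at most \(m\) vertices. Such a complex is a simplex or has dimension at most \(m-2\). So \(K_t|W\) is acyclic.
\item \textbf{Gluing the Blocks.} Cover \(\VR_t(P)\) by its maximal simplices \(M\), and cover \(K_t\) by the complexes \(K_t|M\). On each intersection the inclusion is a homology isomorphism, since both sides are empty or both are acyclic. Induction with the Mayer--Vietoris sequence and the five lemma gives the claim.\qedhere
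\end{steps}
\end{proof}

\begin{theorem}\label{thm:parts}
For a partition of \(P\) into \(m\) parts, \(\chi_{n,t}\) is an isomorphism for every \(n\) in each of the following cases.
\begin{enumerate}
\item \textbf{Three or More Parts.} \(m\geq3\) and \(\rho\geq\max\{5\eps,\ \vt_{m-2}t+\eps\}\).
\item \textbf{Two Parts.} \(m=2\) and \(\rho\geq(2+\sqrt2)\eps\).
\end{enumerate}
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{Three or More Parts.} We have \(R\geq4\eps\) and \(R\geq t/2\), so Lemma~\ref{lem:blocks} applies with \(\delta=\eps\). By Jung's inequality every simplex of dimension at most \(m-2\) lies in \(Z_t\), so the relative groups in that lemma vanish.
\item \textbf{Labels for Two Parts.} We show that \(H_*(\VR_t(P),K_t)=0\). Label a simplex \(\sigma\notin K_t\) by the pair \((B_\sigma,\ \sigma\setminus(U_1\cap U_2))\), in the product order. Fix a label, with ball \(B(c,r)\). Its second component contains points \(a_1\notin U_1\) and \(a_2\notin U_2\).
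\item \textbf{A Point of the Overlap.} Let \(N_i\) be the closed \(\eps\)-neighbourhood of \(P_i\). The convex hull of a simplex with our label lies in \(N_1\cup N_2\), and by symmetry we may assume \(c\in N_1\). Since \(a_1\in P_2\), the segment from \(c\) to \(a_1\) contains a point \(y\in N_1\cap N_2\). Choose \(z\in P_1\) within \(\eps\) of \(y\). It is within \(2\eps\leq\rho\) of \(P_2\), so \(z\in U_1\cap U_2\).
\item \textbf{Toggling.} From \(\dist(a_1,P_1)>\rho\) we get \(|y-a_1|>R\). So \(|z-c|<r-R+\eps<r\), and \(y=\mu c+(1-\mu)a_1\) with \(R/r\leq\mu\leq1\). Let \(w\) be a vertex of any simplex with our label. Then \(|w-c|\leq r\) and \(|w-a_1|\leq t\), and \(t\geq\sqrt2\,r\) gives
\[
|w-y|\leq t-\mu(t-r)\leq t-(\sqrt2-1)R\leq t-\eps.
\]
Hence \(|w-z|\leq t\). Toggling \(z\) thus stays in \(\VR_t(P)\), keeps \(a_1\) and \(a_2\), and changes neither component of the label. Lemma~\ref{lem:label} finishes the proof.\qedhere
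\end{steps}
\end{proof}

For the \(120\) points of Example~\ref{ex:circle} at \(T=0.65\), the radius \(0.41\) is lossless in degrees zero and one for every partition, and the radius \(0.28\) is lossless in all degrees for every partition into two parts.

\section{The Critical Radius}
The obstruction is a regular simplex that is slightly too large for a collar around any one sample point. With \(k+1\) parts we can keep it out of every collar. One further part puts it back, but without any of its cofaces, and so creates a class.

\begin{proposition}\label{prop:sharp}
Let \(1\leq k\leq d\) and \(\rho<\min\{T,\vt_kT+\eps\}\). There are a finite \(\eps\)-dense subset \(P\) of a ball in \(\R^d\) and a partition of \(P\) into \(k+2\) parts such that \(H_k(K_T)\neq0\) and \(H_k(\VR_T(P))=0\). In particular the discrepancy in degree \(k\) is infinite.
\end{proposition}

\begin{proof}
~\begin{steps}
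\item \textbf{The Sample.} Put \(r=\vt_kT\). Since \(\rho<T\leq2r\) and \(\rho<r+\eps\), we can choose \(s\) with
\[
\max\{0,\rho-r\}<s<\min\{\eps,\ T-r,\ \rho/2\}.
\]
Decreasing \(\eps\) strengthens the claim, so we assume \(s<\eps<T-r\). For a regular frame \(u_0,\ldots,u_k\) put
\[
a_i=ru_i,\qquad p_i=(r+\rho)u_i,\qquad z_i=-su_i,\qquad O_i=\R^d\setminus B(a_i,\rho),
\]
and let \(O\) be the union of the open sets \(O_i\). We have \(z_i\in O_i\), and \(a_j,p_j\in O_i\) for \(j\neq i\). For \(j\neq i\) choose further points \(b_{ij}\in O_i\) within \(\rho\) of \(a_j\), distinct from each other and from the points just named.

If \(\ip{x}{u_i}\leq0\), then \(x-su_i\) has distance at least \(r+s>\rho\) from \(a_i\). By \eqref{eq:frame} every point is thus within \(s\) of \(O\). The complement of \(O\) is bounded, so \(O\cap\Omega\) is \(s\)-dense in every large ball \(\Omega\) around the origin. Let \(P\subseteq O\cap\Omega\) be a finite set that is \(\eps\)-dense in \(\Omega\) and contains all \(a_i,p_i,z_i,b_{ij}\).
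\item \textbf{The Partition.} Let \(P_*=\{p_0,\ldots,p_k\}\). Divide the other points into parts \(P_0,\ldots,P_k\) with \(P_i\subseteq O_i\) and \(z_i,b_{ij}\in P_i\). The collar \(U_*\) contains the simplex \(\sigma=\{a_0,\ldots,a_k\}\), whose edges have length \(T\). The collar \(U_i\) misses \(a_i\) and contains every other \(a_j\). It also contains \(z_0\), because \(|z_0-z_i|\leq2s<\rho\).
\item \textbf{A Cycle That Does Not Bound.} We have \(0<|z_0-a_j|\leq r+s<T\) for all \(j\). So all facets of \(\sigma\cup\{z_0\}\) lie in \(K_T\), and they form a \(k\)-cycle in which \(\sigma\) occurs. It suffices to show that \(\sigma\) is maximal in \(K_T\). A further vertex \(x\) would lie in \(U_*\), the only collar that contains \(\sigma\). Then \(|x-p_i|\leq\rho\) for some \(i\), so \(\ip{x-a_i}{u_i}\geq0\), and
\[
\frac1k\sum_{j\neq i}|x-a_j|^2=|x-a_i|^2+2r\Bigl(1+\frac1k\Bigr)\ip{x-a_i}{u_i}+T^2>T^2.
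\]
This is impossible, so \(H_k(K_T)\neq0\).
\item \textbf{The Whole Complex.} Lemma~\ref{lem:cancel}, at a scale so large that the Vietoris--Rips complex is a full simplex, shows that \(\check C_\eps(P)\) is acyclic. Since \(\eps\leq r\) and \(r+\eps\leq T\), the same lemma shows that \(Z^r_T(P)\) has the homology of \(Z^\eps_T(P)=\check C_\eps(P)\). By Jung's inequality \(Z^r_T(P)\) contains the \(k\)-skeleton of \(\VR_T(P)\), so \(H_k(\VR_T(P))=0\).\qedhere
\end{steps}
\end{proof}

\begin{theorem}\label{thm:main}
Let \(d\geq1\), \(q\geq0\), \(m\geq2\) and \(k=\min\{q,d,m-2\}\). Call \(\rho\) \textbf{safe} if collars of radius \(\rho\) are lossless in all degrees \(n\leq q\), for every finite \(P\subseteq\R^d\) with \(\df_T(P)\leq\eps\) and every partition of \(P\) into \(m\) parts.
\begin{enumerate}
\item \textbf{Positive Index.} Let \(k\geq1\), and suppose that \(m\geq\min\{q,d\}+2\) or that \(\eps\leq T/8\). Then \(\rho\) is safe iff
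\[
\rho\geq\min\{T,\ \vt_kT+\eps\}.
\]
\item \textbf{Degree Zero.} For \(q=0\), the radius \(\rho\) is safe iff \(\rho\geq\min\{T,2\eps\}\).
\item \textbf{Two Parts.} For \(m=2\), the radius \(\rho\) is safe if \(\rho\geq\min\{T,(2+\sqrt2)\eps\}\), and it is not safe if \(\rho<\min\{T,2\eps\}\).
\end{enumerate}
For every radius that is declared unsafe, some admissible set and partition have infinite discrepancy in a degree \(n\leq q\).
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{Safe Radii.} Every \(\rho\geq T\) is safe by \eqref{eq:small}. In (1) let \(T>\rho\geq\vt_kT+\eps\geq T/2+\eps\). Then \(\eps<T/2\), so \(\rho>2\eps\). If \(k=\min\{q,d\}\), Theorem~\ref{thm:degree}(2) applies. Otherwise \(k=m-2\) and \(\eps\leq T/8\), so \(\rho\geq5\eps\) and Theorem~\ref{thm:parts}(1) applies. The safe radii in (2) and (3) come from Theorems~\ref{thm:degree}(2) and~\ref{thm:parts}(2).
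\item \textbf{Unsafe Radii.} For (1) use Proposition~\ref{prop:sharp}. For (2) and (3) take two points at distance \(\min\{T,2\eps\}>\rho\) in different parts. Their defect is at most \(\eps\), and \(K_T\) has two components while \(\VR_T(P)\) has one.\qedhere
\end{steps}
\end{proof}

\begin{remark}\label{rem:limits}
The Lebesgue condition has a higher threshold. Apply the construction of Proposition~\ref{prop:sharp} with the index \(k'=\min\{q+1,d,m-1\}\), and move each \(p_j\) into a part \(P_i\) with \(i\neq j\). There are now \(k'+1\leq m\) parts, and the \(k'\)-simplex \(\sigma\) lies in no collar. So the collars can fail to cover the \((q+1)\)-skeleton at every radius below \(\min\{T,\vt_{k'}T+\eps\}\).

Some bound on \(\eps\) is needed when the number of parts determines \(k\). Let \(m=3\), \(q=d=2\), \((1-\vt_2)T<\eps<T/2\) and \(\rho=T/2+\eps\). Let \(\sigma=\{a_0,a_1,a_2\}\) be an equilateral triangle of side \(T\). As in the first step of Proposition~\ref{prop:sharp}, a large disc has a finite \(\eps\)-dense subset that avoids \(\bigcap_iB(a_i,T)\). Add the vertices of \(\sigma\), and put each point \(x\) into a part \(P_i\) with \(|x-a_i|\geq T\). Then \(\sigma\) is maximal in \(\VR_T(P)\) and is missing from \(K_T\), while its edges lie in \(K_T\) by \eqref{eq:sandwich}. So \(H_2(\VR_T(P),K_T)\neq0\), and \(\rho\) is not safe.
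\end{remark}

\section{Samples of Manifolds}
The sample in Proposition~\ref{prop:sharp} is chosen by an adversary, and the class exhibited there exists only at the freezing scale. Neither feature is responsible for the constant \(\vt_k\). Every sample that is locally close to a plane has a partition with a spurious class, and this class is born near \(\rho/\vt_k\) and never dies.

\begin{definition}
A finite nonempty set \(P\subseteq\R^D\) is \textbf{\((d,\eta)\)-flat}, for \(\eta>0\), if through every \(x\in P\) there is a \(d\)-dimensional affine plane \(A_x\) such that every point of \(P\cap B(x,2T)\) is within \(\eta\) of \(A_x\) and every point of \(A_x\cap B(x,2T)\) is within \(\eta\) of \(P\).
\end{definition}

Let \(M\subseteq\R^D\) be a closed smooth submanifold of dimension \(d\). By Taylor's theorem and compactness, a finite set at Hausdorff distance \(h\) from \(M\) is \((d,\eta)\)-flat with \(\eta=2h+C_M(T+h)^2\), where \(C_M\) depends only on \(M\). One takes for \(A_x\) the translate of the tangent plane at a nearest point of \(M\). So \(\eta/T\) is small whenever \(T\) and \(h/T\) are.

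\begin{theorem}\label{thm:flat}
Let \(P\) be \((d,\eta)\)-flat, let \(k=\min\{q,d,m-2\}\geq1\), and let \(\rho\geq14k^2\eta\).
\begin{enumerate}
\item \textbf{Exact Scales.} For every partition into \(m\) parts and every \(n\leq q\), the map \(\chi_{n,t}\) is an isomorphism for \(t\leq\min\{T,\ \rho/\vt_k-6\eta\}\).
\item \textbf{A Persistent Spurious Class.} If \(t_0=\rho/\vt_k+10\eta\) is at most \(T\), then for some partition into \(k+2\) parts the structure map of \(\ker\chi_k\) from \(t_0\) to \(T\) is nonzero, and the discrepancy in degree \(k\) is infinite.
\item \textbf{The Worst Truncated Discrepancy.} The maximum of the truncated discrepancy, over all partitions into \(m\) parts and all degrees \(n\leq q\), differs from \(\frac12\max\{T-\rho/\vt_k,0\}\) by at most \(5\eta\).
\end{enumerate}
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{Defect and Radii.} Let \(t\leq T\), \(\sigma\in\VR_t(P)\) and \(x\in\sigma\). The orthogonal projection to \(A_x\) moves each point of \(\conv\sigma\) by at most \(\eta\) and maps it into \(B(x,T)\). So \(\df_T(P)\leq2\eta\), and Jung's inequality in \(A_x\) gives \(r_\sigma\leq\vt_dt+\eta\). We put \(\eps=2\eta\). Then \(\rho\geq7\eps\), so Theorem~\ref{thm:degree}(1) applies.
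\item \textbf{Exact Scales.} The bound on \(t\) gives \(\vt_kt+3\eta\leq\rho\). If \(k=d\), then \(Z_t=\VR_t(P)\) by the first step. If \(k=q\) or \(k=m-2\), apply Theorem~\ref{thm:degree}(2) or Theorem~\ref{thm:parts}(1) in \(\R^D\).
\item \textbf{The Partition.} Take a point of \(P\) as the origin and a regular frame \(u_0,\ldots,u_k\) in its plane. Put \(r=\rho+4\eta\). The points \(ru_i\) and \((2\rho+2\eta)u_i\) have norm at most \(2T\), so there are points \(a_i\) and \(p_i\) of \(P\) within \(\eta\) of them. They satisfy
\[
|a_i-p_i|\leq\rho,\qquad\ip{p_i}{u_i}>2\rho,\qquad|p_i-p_j|>2\rho\quad(i\neq j).
\]
By \eqref{eq:frame} no point of \(\R^D\) is within \(2\rho\) of all \(p_i\). Let \(P_*=\{p_0,\ldots,p_k\}\), and put every other \(x\in P\) into a part \(P_i\) with \(|x-p_i|>2\rho\). Then \(U_*\) is the disjoint union of the sets \(D_i=P\cap B(p_i,\rho)\), and \(U_i\) misses \(D_i\).
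\item \textbf{A Relative Cocycle.} Call a \(k\)-simplex \textbf{transversal} if it has one vertex \(x_i\) in each \(D_i\). Define a cochain on \(K_T\) by \(\varphi[x_0,\ldots,x_k]=1\) on the transversal simplices and \(\varphi=0\) on the others. A \((k+1)\)-simplex of \(K_T\) with a transversal facet lies in none of \(U_0,\ldots,U_k\), so it lies in \(U_*\). It then has exactly two transversal facets, and they occur in its boundary with opposite signs. So \(\varphi\) is a cocycle. A transversal simplex has radius greater than \(\rho\), since otherwise its centre would be within \(2\rho\) of all \(p_i\). So \(\varphi\) vanishes on \(Z_T\).
\item \textbf{A Relative Cycle.} The transversal simplex \(\sigma=\{a_0,\ldots,a_k\}\subseteq U_*\) has diameter at most \(r/\vt_k+2\eta\leq t_0\). Its facets have radius at most
\[
r\sqrt{1-k^{-2}}+\eta\leq\rho+5\eta-\frac{\rho}{2k^2}\leq\rho-2\eta=R.
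\]
Thus \(\sigma\) defines a class in \(H_k(K_{t_0},Z_{t_0})\), and \(\varphi\) takes the value \(1\) on its image in \(H_k(K_T,Z_T)\). By Theorem~\ref{thm:degree}(1) this proves (2).
\item \textbf{The Distance.} By (1) the truncation of the summand \(\ker\chi_n\) is supported in the interval \((\rho/\vt_k-6\eta,T)\). Its distance from zero is at most half the length of this interval, which gives the upper bound in (3).

For the lower bound we may assume \(t_0<T\), and we take the partition of (2). By Lemma~\ref{lem:cancel} the inclusion \(\check C_\eps(P)\subseteq\VR_t(P)\) is a homology isomorphism for \(t_0\leq t\leq T\). On this range \(\PH^T_k(P)\) therefore has invertible structure maps and a constant dimension \(b\). If \(t_0+2\delta<T\), the structure map of \(L_k\cong\PH^T_k(P)\oplus\ker\chi_k\) from \(t_0\) to \(t_0+2\delta\) has rank at least \(b+1\). A \(\delta\)-interleaving would factor it through a space of dimension \(b\). So the truncated discrepancy is at least \((T-t_0)/2\).\qedhere
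\end{steps}
\end{proof}

\section{Convex Parts}
In both constructions the special part consists of scattered points. One might expect the obstruction to disappear for convex parts, because neighbourhoods of convex sets and their intersections are again convex. For finite samples this expectation fails at every density: the intersection of two collars can be so thin that it contains only the vertices of one large simplex.

\begin{definition}
A partition of \(P\) is \textbf{\(\eps\)-convex} if \(\df_{3T}(P)\leq\eps\) and \(\df_{3T}(P_i)\leq\eps\) for every part \(P_i\).
\end{definition}

\begin{theorem}\label{thm:convex}
Let \(d\geq1\), \(q\geq0\), \(m\geq2\) and \(k=\min\{q,d,m-2\}\).
\begin{enumerate}
\item \textbf{Sufficient Radius.} If \(\rho\geq\max\{\vt_{k-1}T+3\eps,\ 3\sqrt{\eps T}\}\), then every \(\eps\)-convex partition of a finite set \(P\subseteq\R^d\) into \(m\) parts is lossless in all degrees \(n\leq q\).
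\item \textbf{Sharpness.} If \(k\geq2\) and \(\rho<\vt_{k-1}T\), then for every \(\eps>0\) some finite \(P\subseteq\R^d\) has an \(\eps\)-convex partition into \(k+2\) parts with infinite discrepancy in degree \(k\). The partition assigns every point to a nearest one of \(k+2\) sites.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
By \eqref{eq:small} we may assume \(\rho<T\). Then \(\eps<T/9\) and \(R\geq\frac83\sqrt{\eps T}\), so \(R\geq8\eps\) and \(R^2\geq6\eps T\). Fix \(0\leq t\leq T\). By Theorem~\ref{thm:degree}(1), \(\chi_{n,t}\) is an isomorphism iff \(H_n(K_t,Z_t)=0\).
\begin{steps}
\item \textbf{A Centre Inside the Collar.} Let \(\sigma\in\VR_t(U_i)\). For each vertex choose a point of \(P_i\) within \(\rho\), and let \(Q\) be the convex hull of the chosen points. Their diameter is at most \(3T\), so
\begin{equation}\label{eq:hull}
\dist(y,Q)\leq\rho\quad(y\in\conv\sigma),\qquad\dist(y,P_i)\leq\eps\quad(y\in Q).
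\end{equation}
We claim that some \(z\in U_i\) is within \(3\eps\) of \(c_\sigma\). By \eqref{eq:hull} there is a point \(p\in P_i\) within \(\rho+\eps\) of \(c_\sigma\). The segment from \(c_\sigma\) to \(p\) contains a point \(y\) with \(|y-c_\sigma|\leq2\eps\) and \(|y-p|\leq\rho-\eps\). Since \(\sigma\cup\{p\}\) has diameter at most \(3T\), some \(z\in P\) is within \(\eps\) of \(y\). This point proves the claim.
\item \textbf{One More Degree.} Let \(n\leq k\), and let \(W\) be either \(P\) or a block. We show that \(H_n(K_t|W,Z^R_t(W))=0\). Label the simplices by their balls, and let \(\sigma\subseteq W\cap U_i\) be an \(n\)-simplex with label \(B=B(c,r)\). The point \(z\) of the first step lies in \(W\), by Lemma~\ref{lem:blocks}(1) with \(\delta=3\eps\). It is interior to \(B\), and \(r>8\eps\) gives \(r+3\eps\leq\sqrt2\,r\leq t\). So \(\sigma\cup\{z\}\) lies in \(K_t|W\) and has label \(B\).

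Since \(R\geq\vt_{n-1}t\), no simplex of dimension \(n-1\) has label \(B\). Hence no \(n\)-simplex with label \(B\) contains \(z\), as removing \(z\) would keep the ball. So \(z\notin\sigma\), and the boundary of \(\sigma\cup\{z\}\) in \(E_B\) is \(\pm\sigma\). Thus \(H_n(E_B)=0\), and Lemma~\ref{lem:label}(1) applies. For \(W=P\) this settles the case \(k=q\). Together with Lemma~\ref{lem:blocks}(2) it settles the case \(k=m-2\).
\item \textbf{One More Dimension.} Let \(k=d\). Label \(K_t\setminus Z_t\) by balls, fix a label \(B=B(c,r)\), and choose \(z\in P\) within \(\eps\) of \(c\). Let \(\sigma\subseteq U_i\) be any simplex with this label, and put \(S=\conv(\sigma\cap\partial B)\). A boundary point \(y\) of \(S\) in \(\R^d\) is a convex combination of at most \(d\) points of \(\sigma\cap\partial B\), by Carath\'eodory's theorem in a supporting hyperplane. Lemma~\ref{lem:euclid}(2) gives \(|y-c|\geq r-\vt_{d-1}T>2\eps\). As \(c\in S\), it follows that \(B(z,\eps)\subseteq\conv\sigma\).

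By \eqref{eq:hull} this ball lies within \(\rho\) of \(Q\). If \(z\notin Q\), moving \(z\) by \(\eps\) directly away from its nearest point in the convex set \(Q\) increases its distance from \(Q\) by \(\eps\). So \(\dist(z,Q)\leq\rho-\eps\) in any case, and \(z\in U_i\). Since also \(r+\eps\leq t\), toggling \(z\) preserves the family with label \(B\). Hence \(H_*(K_t,Z_t)=0\).\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of (2)]
~\begin{steps}
\item \textbf{The Simplex.} Put \(j=k-1\) and \(\kappa=\max\{\frac12,\sqrt{1-j^{-2}}\}<1\). Choose \(r\) with \(\kappa r<\rho<r\leq\vt_jT\). We may decrease \(\eps\), so we assume \(\kappa r+2\eps\leq\rho\) and \((2+\sqrt2)\eps\leq\rho\). Take a regular frame \(u_0,\ldots,u_j\) and a unit vector \(e\) orthogonal to it, and call \(h(x)=\ip xe\) the height of \(x\). Put \(a_i=ru_i\), \(\sigma=\{a_0,\ldots,a_j\}\) and \(z_\pm=\pm\eps e\). The sets \(\sigma\cup\{z_\pm\}\) have diameter \(r/\vt_j\leq T\). A facet of \(\sigma\) together with the origin has radius at most \(\kappa r\), so together with \(z_+\) or \(z_-\) it has radius at most \(\kappa r+\eps\leq R\).
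\item \textbf{The Partition.} Cover the ball \(\Omega=B(0,2r)\) by the \(k+2\) convex cells
\[
C_\pm=\{x\in\Omega\mid\pm h(x)\geq\rho\},\qquad
C_i=\{x\in\Omega\mid|h(x)|<\rho,\ \ip x{u_i}=\min_l\ip x{u_l}\}.
\]
In the interior of each cell choose a finite set that is \(\eps\)-dense in the cell and has no point of height zero. Add each of the points \(a_i\), \(a_i\pm\rho e\), \(\pm\rho e\) and \(z_\pm\) to the set of one cell that contains it. This gives parts \(P_\pm,P_0,\ldots,P_j\) with union \(P\). The partition is \(\eps\)-convex, and the \(a_i\) are the only points of height zero.

Choose \(h_0<\rho\) larger than \(|h(x)|\) for all \(x\in P_0\cup\cdots\cup P_j\). For small \(\delta>0\), take the site \(\pm2h_0e\) for \(P_\pm\) and the site \(-\delta u_i\) for \(P_i\). Every point of \(P\) then belongs to the part of a nearest site.
\item \textbf{A Disconnected Link.} By \eqref{eq:frame} we have \(\ip x{u_i}\leq0\) on \(C_i\), so \(a_i\notin U_i\). Hence a simplex of \(K_T\) that contains \(\sigma\) lies in \(U_+\) or in \(U_-\). Since \(\pm h\geq0\) on \(U_\pm\), its other vertices all have positive height or all have negative height. Define a \(k\)-cochain by \(\varphi[a_0,\ldots,a_j,x]=1\) if \(h(x)>0\), and by \(\varphi=0\) on all other simplices. In the boundary of a simplex \([a_0,\ldots,a_j,x,y]\) of \(K_T\), the two facets that contain \(\sigma\) have opposite signs and equal values. So \(\varphi\) is a cocycle. It vanishes on \(Z_T\), because \(r_\sigma=r>R\).
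\item \textbf{The Class.} We have \(\sigma\cup\{z_\pm\}\subseteq U_\pm\). In the boundary of the chain
\[
[a_0,\ldots,a_j,z_+]-[a_0,\ldots,a_j,z_-]
\]
the face \(\sigma\) cancels, and the other faces lie in \(Z_T\) by the first step. So this chain is a relative cycle, and \(\varphi\) takes the value \(1\) on it. Thus \(H_k(K_T,Z_T)\neq0\). By Theorem~\ref{thm:degree}(1), \(L_k\) has larger dimension at \(T\) than \(\PH^T_k(P)\), and the discrepancy is infinite.\qedhere
\end{steps}
\end{proof}

\section{Conclusion}
The collar radius \(T\) of \citet{melodia} can be lowered to \(\min\{T,\vt_kT+\eps\}\) and no further (Theorem~\ref{thm:main}). The index \(k\) is the least of the degree, the dimension and the number of parts minus two. It drops by one more for convex parts (Theorem~\ref{thm:convex}). For the transfer criterion the threshold has two consequences. Above it, the chain-level discrepancy vanishes for every partition and so says nothing about the partition. Below it, an infinite discrepancy need not point to any feature of the data, since it can be produced on every sufficiently flat sample by the choice of the parts alone (Theorem~\ref{thm:flat}).

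Three constants remain undetermined. For two parts and positive degrees we know the critical radius only up to the factor \(1+1/\sqrt2\). When the number of parts determines \(k\), the formula needs some bound on \(\eps/T\), and we do not claim that \(1/8\) is the best one. For convex parts only the leading term is shown to be sharp. The saving in the radius also requires a defect that is small compared with \(T\), and then all changes in the barcode of the cloud take place at scales up to \((2+\sqrt2)\eps\). Finally, our bounds concern the worst partition. They show how gluing can be lossless without the Lebesgue condition, but they do not predict the frequency observed in Melodia's experiments.

\end{document}
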